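# Near-Optimal Superpixels: A Single Hierarchy with Constant-Factor Bicriteria Guarantees on Planar and Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give superpixel algorithms whose guarantee concerns segmentation accuracy itself. The *leakage* of a partition of a weighted graph is the worst ratio, over all ground truths, of the mass that must be mislabeled to the weight of the true boundary. For every connected weighted graph that is planar or excludes a fixed minor, we construct one hierarchy of connected clusters that serves all $K$ at once. For each $K$, some level has at most $2K$ clusters and leakage within a constant factor of the best $K$-cluster partition. That level also competes with every continuous encoding of signals by $K$ real numbers, when error is measured in $\ell_1$ relative to total variation. If $K$ is prescribed, $(1+\varepsilon)K$ clusters achieve the factor $O(1/\varepsilon)$, which is optimal against encodings. The constants are large. The algorithms take polynomial time when all vertices have equal mass, as pixels do. In arbitrary connected graphs, there exist $(1+\varepsilon)K$ possibly disconnected clusters achieving the factor $O(\log(2K)/\varepsilon)$, and the logarithm is necessary against encodings.

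**Index Terms**—clustering, superpixel segmentation, achievable segmentation accuracy, graph minors, expansion, nonlinear widths

## 1 Introduction

Clustering often serves as a preprocessing step: a large dataset is replaced by a few groups, and all later decisions are made group by group. A group that straddles two classes then causes errors that no later stage can repair. Superpixels are the standard example in vision.

Liu, Tuzel, Ramalingam, and Chellappa [1] set out what is wanted of superpixels. Three of their requirements concern us:

- A superpixel should stay inside one object.
- Working with superpixels should cost little attainable accuracy.
- Few superpixels should suffice.

They propose an objective combining an entropy rate with a balancing term, and prove that a greedy algorithm achieves a $\frac12$ approximation. The requirements themselves are checked by experiment, notably through the achievable segmentation accuracy (ASA). An approximation bound cannot replace those experiments, because even the exact maximizer of the objective can be arbitrarily far from optimal in leakage (Section 5.2).

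We prove guarantees for the requirements directly. The ground truth is unknown, and similarity weights express the belief that true boundaries cut little weight. We therefore ask for a partition whose ASA loss, for every ground truth, is at most a small multiple of the weight of its boundary. On planar graphs, the multiple we achieve is optimal for the given image up to a constant, at the price of slightly more clusters. With twice as many clusters, a single hierarchy achieves this at every scale.

### 1.1 Related Work

#### 1.1.1 Graph-theoretic approaches

Kannan et al. [2] judge clusters by their internal conductance. The closest result to ours is due to Oveis Gharan and Trevisan [3]. They partition any graph into at most $K$ clusters whose internal conductance is within $O(K^2)$ of the $(K+1)$-way Cheeger constant, or within $O(K)$ under a gap assumption. Sun et al. [4] recently gave fast algorithms with the same dependence on $K$. These results also control outer conductance and use no extra clusters. On minor-free graphs we remove the dependence on $K$, need no gap, and treat all $K$ with one hierarchy. Our transfer move adapts a local move of [3].

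#### 1.1.2 Expander decompositions

These bound the total weight between clusters, not the number of clusters. A logarithmic loss is unavoidable in general graphs (see [5]). For minor-free graphs, the bound in Chang [6] loses a logarithm of the degree and of the accuracy. We use a decomposition without this loss as a tool. Its proof draws on the iterated search for a minor in Klein, Plotkin, and Rao [7] and on Klein's strip decomposition [8]. Our accounting for damaged clusters is in the spirit of expander pruning [9].

#### 1.1.3 Hierarchical approaches

Dasgupta and Long [10] construct one hierarchy that is near-optimal for $K$-center at every $K$. We prove a bicriteria statement of this kind for cuts. Räcke's hierarchies [11] preserve cuts up to polylogarithmic factors, without controlling the number of clusters at a given quality.

#### 1.1.4 Approximation theory

Our encodings, and the Borsuk–Ulam lower bound for them, come from the nonlinear widths of DeVore et al. [12]. For arbitrary graphs we use the higher-rank form [13], [14] of the Marcus–Spielman–Srivastava theorem [15].

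#### 1.1.5 Superpixel segmentation

Superpixel methods are compared mainly by experiment [16]. Felzenszwalb and Huttenlocher [17] prove that their output is neither too fine nor too coarse for a local predicate; our stable partitions are an analogue for cuts. Split-and-merge schemes go back to [18]. Huang et al. [19] prove recovery of two regions under a separation assumption. We know of no earlier guarantee comparing ASA with the best possible for the given image.

### 1.2 Contributions

Our results, for connected graphs with positive weights, are as follows:

- If a fixed minor is excluded, one hierarchy contains, for all $K$ and $0<\varepsilon\le1$, a level with at most $(1+\varepsilon)K$ connected clusters whose leakage is within $2^{O(1/\varepsilon)}$ of the optimum for $K$ clusters (Theorem 1).
- For prescribed $K$ and $\varepsilon$, the factor improves to $O(1/\varepsilon)$. A variant tolerates additive error (Theorem 2).
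- For arbitrary graphs, we prove the existence of possibly disconnected clusters with factor $O(\log(2K)/\varepsilon)$ (Theorem 3).
- The multiplicative bounds also hold against continuous encodings. For that benchmark, the factor $1/\varepsilon$ and the factor $\log K$ are each necessary (Proposition 1).

Section 2 fixes notation, and Section 3 formulates the problem. Section 4 presents the algorithm and the main theorems. Section 5 gives extensions and lower bounds, and Section 6 lists open questions. The longer proofs follow the references.

## 2 Preliminaries

**Graph representation:** $G=(V,E)$ is a connected simple graph with $n$ vertices, edge weights $w>0$, and vertex masses $\mu>0$. For pixels, $\mu\equiv1$. Let $w(S,T)$ be the total weight between disjoint sets $S$ and $T$. For $S\subseteq W$, put $\delta_W(S)=w(S,W\setminus S)$, and write $\delta=\delta_V$. Throughout, $1\le K<n$ is an integer and $0<\varepsilon\le1$. Logarithms are binary.

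**Expansion:** The inner expansion of $W\subseteq V$ is
$$h(W)=\min\{\delta_W(S)/\mu(S):\ \emptyset\ne S\subset W,\ \mu(S)\le\mu(W)/2\},$$
with $h=\infty$ for singletons. If $h(W)>0$, then $W$ is connected. For a partition $\mathcal S$, let $h(\mathcal S)=\min_{P\in\mathcal S}h(P)$. The $k$-way Cheeger constant is
$$\rho_k=\min_{S_1,\dots,S_k\text{ disjoint, nonempty}}\ \max_i\ \delta(S_i)/\mu(S_i).$$

**Excluded minors:** We call $G$ *$r$-minor-free*, for $r\ge3$, if it has no $r$ disjoint connected sets that are pairwise adjacent. Every simple minor of such a graph has average degree at most some $d=O(r\sqrt{\log r})$ [20]. For planar graphs we take $r=5$ and $d=6$.

**Sparse cuts:** The routine $\mathrm{Cut}(W,t)$ does one of two things. It returns a nonempty $S\subset W$ with $\mu(S)\le\mu(W)/2$ and $\delta_W(S)\le t\mu(S)$, or it certifies $h(W)\ge t/\gamma$. Exhaustive search gives $\gamma=1$. For unit masses and rational weights, polynomial time suffices with $\gamma=1$ on planar graphs [21] and with $\gamma=O(r^3)$ on $r$-minor-free graphs [7]. We put
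$$\Lambda=3^{r-1}\gamma,\qquad C=90\gamma\Lambda .$$

**Total variation:** For $f\in\mathbb R^V$, let $\|f\|_1=\sum_v\mu(v)|f(v)|$ and $\mathrm{TV}(f)=\sum_{uv\in E}w(u,v)|f(u)-f(v)|$.

**Random matrices:** We use the following theorem, announced by M. Cohen and proved by Brändén [13] and Bownik (see [14, Theorem 1.1]). Let $M_1,\dots,M_s$ be independent positive semidefinite random matrices taking finitely many values. If $\sum_i\mathbb EM_i\preceq I$ and $\mathbb E\operatorname{tr}M_i\le\eta$ for all $i$, then $\|\sum_iM_i\|\le(1+\sqrt\eta)^2$ with positive probability.

## 3 Problem Formulation

### 3.1 Leakage

A ground truth is a labeling $Y$ of $V$ with any number of labels. Let $\mathrm{cut}(Y)$ be the weight of the edges whose ends have different labels. The best labeling that is constant on the clusters of $\mathcal S$ has error
$$\mathrm{err}(\mathcal S,Y)=\sum_{P\in\mathcal S}\min_y\ \mu\{v\in P:Y(v)\ne y\}.$$
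For pixels, this equals $n(1-\mathrm{ASA})$. The *leakage* $L(\mathcal S)$ is the least $L$ such that
$$\mathrm{err}(\mathcal S,Y)\le L\cdot\mathrm{cut}(Y)\quad\text{for every }Y .$$

### 3.2 Benchmarks

Let $L_K$ be the least leakage of a partition into at most $K$ clusters, connected or not.

Our second benchmark drops the restriction to clusterings. A *$K$-code* consists of a continuous encoder $\mathcal E:\mathbb R^V\to\mathbb R^K$ and an arbitrary decoder $\mathcal D:\mathbb R^K\to\mathbb R^V$. Both may depend on the graph and its weights. The code's *distortion* is the least $D$ such that $\|f-\mathcal D(\mathcal E f)\|_1\le D\cdot\mathrm{TV}(f)$ for all $f$. Let $D_K$ be the infimum over all $K$-codes. These include spectral projections, linear measurements with nonlinear recovery, and autoencoders with continuous encoders.

**Lemma 1:** For every partition $\mathcal S$, we have $L(\mathcal S)\le2/h(\mathcal S)$, and the code that stores cluster means has distortion at most $2L(\mathcal S)$. Moreover,
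$$1/\rho_{K+1}\le D_K\le2L_K. \tag{1}$$

The proof is in Supplement A. To compete with both benchmarks, it thus suffices to find about $K$ clusters with inner expansion $\Omega(\rho_{K+1})$.

### 3.3 Stable Partitions

We replace the preference for equal sizes in [1] by a balance between size and connectivity. A partition of $U\subseteq V$ is *$\varphi$-stable* if every cluster $P$ has $h(P)\ge\varphi$ and
$$w(S,Q)\le C\big(\delta_P(S)+\varphi\mu(S)\big)\quad\text{for all clusters }P\ne Q\text{ and all }S\subseteq P. \tag{2}$$
Taking $S$ to be a whole cluster gives
$$w(P,Q)\le C\varphi\min\{\mu(P),\mu(Q)\}. \tag{3}$$
Inequality (3) will bound the number of clusters. The full strength of (2) will let us nest partitions without accumulating a loss at every level.

**Lemma 2:** Suppose an $r$-minor-free graph is partitioned into $N>(1+\varepsilon)K$ connected clusters. Then at least $K+1$ clusters are adjacent to at most $2d/\varepsilon$ others.

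*Proof.* Contracting the clusters gives average degree at most $d$. So at least $(1-\varepsilon/2)N>K$ clusters have degree at most $2d/\varepsilon$. ∎

## 4 Optimization and Implementation

In this section, $G$ is $r$-minor-free.

### 4.1 Splitting and Transferring

New clusters are created by the following routine.

**Lemma 3:** For $U\subseteq V$ and $\alpha>0$, a routine $\mathrm{Seeds}(U,\alpha)$ partitions $U$ into sets of inner expansion at least $\alpha$. The total weight between these sets is at most $\Lambda\alpha\mu(U)$.

The routine passes repeatedly to a minimal sparse subset. Minimality forces each discarded set to touch all earlier ones, so the descent ends before it builds an $r$-clique minor. The proof is in Supplement B.

In Algorithm 1, each cluster $P$ remembers a *kernel* $R_P\subseteq P$, the surviving part of the set from which it was created.

---

**Algorithm 1:** $\mathrm{Stabilize}(U,\varphi)$.

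Set $\theta=\gamma\varphi$, $\alpha=18\theta$, and $a=\Lambda\alpha$. Start from $\mathrm{Seeds}(U,\alpha)$, with each cluster as its own kernel. Repeat the following moves until neither applies.

- **Split.** If $\mathrm{Cut}(P,\theta)$ cuts a cluster $P$, let $S$ be a side with $\mu(S\cap R_P)\le\mu(R_P)/2$. Detach $S$ from $P$. Add the sets of $\mathrm{Seeds}(S,\alpha)$ as new clusters, each its own kernel.
- **Transfer.** If $w(S,Q)>9\Lambda\delta_P(S)+5a\mu(S)$ for clusters $P\ne Q$ and some $S\subseteq P$, detach $S$ from $P$ and add it to $Q$. Leave $R_Q$ unchanged.

To *detach* $S$, replace $P$ by $P\setminus S$. If $\mu(S\cap R_P)\le\mu(R_P)/2$, replace $R_P$ by $R_P\setminus S$; otherwise set $R_P=\emptyset$. Delete empty clusters.

---

**Lemma 4:** Algorithm 1 stops after at most $2\mu(U)/\min_v\mu(v)$ moves and returns a $\varphi$-stable partition of $U$.

The difficulty is termination, since a transfer can create a sparse cut and a split can enable a transfer. We give each new cluster a credit and show that every move increases the total credit minus the total cut. The proof is in Supplement C.

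### 4.2 One Hierarchy for All Cluster Counts

Let $\varphi_j=2^j\min_ew(e)/\mu(V)$, and let $J$ be the first index with $\varphi_J>w(E)/\min_v\mu(v)$. Put $\mathcal S_0=\{V\}$. For $1\le j\le J$, obtain $\mathcal S_j$ by running $\mathrm{Stabilize}(P,\varphi_j)$ on every $P\in\mathcal S_{j-1}$. Then $h(\mathcal S_j)\ge\varphi_j$ for all $j$, and $\mathcal S_J$ consists of singletons. The construction uses neither $K$ nor $\varepsilon$.

**Theorem 1:** Let $G$ be $r$-minor-free. For all $K$ and $\varepsilon$, the last level $\mathcal S_j$ with at most $(1+\varepsilon)K$ clusters satisfies
$$h(\mathcal S_j)\ge\frac{\rho_{K+1}}{2\Gamma},\qquad L(\mathcal S_j)\le4\Gamma D_K\le8\Gamma L_K,\qquad\text{where }\Gamma=(1+C)^{2d/\varepsilon}.$$

*Proof.* We first show that a cluster $Q\in\mathcal S_l$ adjacent to $\nu$ other clusters of $\mathcal S_l$ satisfies
$$\delta(Q)\le(1+C)^{\nu}\varphi_l\,\mu(Q). \tag{4}$$
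Let $V=Q_0\supseteq\dots\supseteq Q_l=Q$ be its ancestors. Let $n_i$ count the clusters of $\mathcal S_i$ inside $Q_{i-1}\setminus Q_i$ that are adjacent to $Q$. Over all $i$, these clusters are disjoint, and each contains a neighbor of $Q$ in $\mathcal S_l$. Hence $\sum_in_i\le\nu$.

Put $z_i=\delta_{Q_i}(Q)+\varphi_l\mu(Q)$. Apply (2) at level $i$ with $P=Q_i$ and $S=Q$. Since $\varphi_i\le\varphi_l$, each of the $n_i$ clusters is joined to $Q$ by weight at most $Cz_i$. Therefore
$$z_{i-1}\le(1+Cn_i)z_i\le(1+C)^{n_i}z_i.$$
As $z_l=\varphi_l\mu(Q)$ and $z_0\ge\delta(Q)$, this proves (4).

If $j=J$, the theorem is trivial. Otherwise $\mathcal S_{j+1}$ has more than $(1+\varepsilon)K$ clusters. By Lemma 2 and (4), at least $K+1$ of them satisfy $\delta(Q)\le\Gamma\varphi_{j+1}\mu(Q)$. Hence $\rho_{K+1}\le2\Gamma\varphi_j\le2\Gamma h(\mathcal S_j)$. Lemma 1 gives the remaining claims. ∎

### 4.3 A Prescribed Number of Clusters

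Without nesting, the dependence on $\varepsilon$ improves. We can also allow an additive error, which prevents many tiny, weakly attached specks from dominating the benchmark.

**Theorem 2:** Let $G$ be $r$-minor-free, and let $K$ and $\varepsilon$ be given.

(a) We can construct a partition $\mathcal S$ into at most $(1+\varepsilon)K$ connected clusters with
$$h(\mathcal S)\ge\frac{\varepsilon\rho_{K+1}}{4Cd},\qquad L(\mathcal S)\le\frac{8Cd}{\varepsilon}D_K\le\frac{16Cd}{\varepsilon}L_K.$$

(b) Given also $A>0$, we can construct a partition $\mathcal S$ into at most $(1+\varepsilon)K$ connected clusters with the following property. If some $\mathcal S^*$ with at most $K$ clusters satisfies $\mathrm{err}(\mathcal S^*,Y)\le A\,\mathrm{cut}(Y)+\Delta$ for all $Y$, then
$$\mathrm{err}(\mathcal S,Y)\le\frac{16Cd}{\varepsilon}A\,\mathrm{cut}(Y)+8\Delta\quad\text{for all }Y.$$

*Proof of (a).* Take $\{V\}$ for $j=0$ and $\mathrm{Stabilize}(V,\varphi_j)$ for $1\le j\le J$. Return the last of these partitions with at most $(1+\varepsilon)K$ clusters. If its index is $J$, we are done. If its index is $j<J$, apply Lemma 2 and (3) to the next partition. They give $\rho_{K+1}\le(2d/\varepsilon)\,C\cdot2\varphi_j$. Now use Lemma 1. ∎

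Part (b) is proved in Supplement D.

### 4.4 Efficient Implementation

For unit masses and rational weights, Theorems 1 and 2 are realized in polynomial time. The index $J$ is polynomial in the input length, and each call of Algorithm 1 makes at most $2n$ moves. For each pair $P,Q$, one minimum cut maximizes $w(S,Q)-9\Lambda\delta_P(S)-5a\mu(S)$ over $S\subseteq P$. The routine $\mathrm{Seeds}$ uses polynomially many minimum cuts and calls of $\mathrm{Cut}$. For general masses we claim existence only.

## 5 Extensions and Lower Bounds

### 5.1 Clustering

Neighborhood graphs of general data need not exclude a small minor. For such graphs we prove an existence theorem.

**Theorem 3:** Every connected weighted graph has a partition $\mathcal S$ into at most $(1+\varepsilon)K$ clusters, not necessarily connected, with
$$L(\mathcal S)\le\frac{736\log(8K)}{\varepsilon\,\rho_{K+1}}\le\frac{736\log(8K)}{\varepsilon}D_K .$$

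The proof, in Supplement E, selects cores using an entropy balancing term, as in [1]. It then assigns the remaining vertices by rounding a flow.

**Proposition 1:**

(a) For every $m\ge1$ and $\varepsilon<1/m$, there are trees and arbitrarily large $K$ for which every partition into at most $(1+\varepsilon)K$ clusters has leakage at least $(m/2)D_K$.

(b) For every $K$, there is a graph on which every partition into at most $2K$ clusters has $h(\mathcal S)\le\rho_{K+1}/K$.

(c) For arbitrarily large $K$, there is a graph on which every partition into at most $K^2$ clusters has leakage $\Omega(\log K)\,D_K$.

Thus the order $1/\varepsilon$ in Theorem 2(a) and the logarithm in Theorem 3 are optimal against codes. Part (b) shows that our bounds on inner expansion need a restriction on the graph.

*Proof of (a).* Take $t$ stars with $m$ leaves each, and join their centers in a path. Use unit weights and masses, and let $K=tm$. Storing the leaf values, and decoding each center as the mean of its leaves, gives $D_K\le1/m$.

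Since $(1+\varepsilon)K<n$, some cluster contains two vertices. If one is a leaf, let $Y$ indicate that leaf. Otherwise let $Y$ indicate the star of one of them. In both cases $\mathrm{err}\ge1$ and $\mathrm{cut}\le2$.

*Proof of (b).* Let $N>K$. Join $K$ heavy vertices of mass $N$ completely to $N$ light vertices of mass $1$, using weights $1/K$. Among any $K+1$ disjoint sets, one has no heavy vertex, so $\rho_{K+1}\ge1$.

Some cluster $P$ has at least two vertices. If it has no heavy vertex, it is disconnected. If it has exactly one, cut off a light vertex. If it has several, cut off a heavy one. In each case $h(P)\le1/K$. ∎

Part (c) is proved in Supplement F.

### 5.2 Superpixel Segmentation

The 4-connected pixel grid is planar, so Theorems 1 and 2 apply to every image and every positive similarity function on it.

The graph in [1] is 8-connected, with weights $\exp(-\|p-q\|^2(I(p)-I(q))^2/2\sigma^2)$. Suppose the image is *well-composed* (cf. [22]): in no $2\times2$ block are both pixels of one diagonal strictly brighter than both pixels of the other. Then every block has a diagonal $pq$ and a third pixel $u$ with $I(u)$ between $I(p)$ and $I(q)$. Both $up$ and $uq$ are at least as heavy as $pq$.

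Delete one such diagonal from each block. The remaining graph is planar. Each grid edge lies in at most two blocks, so every cut keeps at least a third of its weight. Theorems 1 and 2 therefore hold for the graph of [1] on well-composed images, with an extra factor of 3.

Finally, we show that maximizing the objective of [1] does not control leakage. Take a path of $2K$ pixels, with $K\ge2$, and any positive balancing weight. Select the $K$ edges that form consecutive pairs. Each vertex loses at most one edge, whose probability moves to its self-loop. The entropy rate thus equals that of the full graph, which is its maximum. The balancing term is uniquely maximized by the same pairs. So they form the unique optimum, whatever the weights.

Now give the first edge weight $\eta$ and the others weight $1$. The pairs have leakage at least $1/\eta$. Cutting only the first edge gives two clusters with leakage at most $2K$, by Lemma 1. The ratio is unbounded as $\eta\to0$. This example concerns the exact optimum, not the empirical behavior of the greedy algorithm.

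## 6 Summary

On graphs excluding a fixed minor, a single hierarchy of connected clusters has leakage within a constant factor of optimal at every scale, given twice as many clusters. In the $\ell_1$–total-variation sense, no continuous encoding improves on it by more than a constant factor either. On arbitrary graphs, the worst-case gap between clusters and encodings is logarithmic.

The constants are far from practical: $C=7290$ for planar graphs, and Theorem 1 raises $1+C$ to a power. We report no experiments and prove nothing about boundary recall. We leave open whether a hierarchy can achieve $O(1/\varepsilon)$, and whether Theorem 3 can be made algorithmic.

## Supplementary Material

### A. Proof of Lemma 1

In a cluster $P$, every label class $S$ other than a heaviest one has $\mu(S)\le\mu(P)/2$. Hence $\mu(S)\le\delta_P(S)/h(P)$. Summing counts each cut edge at most twice, so $L(\mathcal S)\le2/h(\mathcal S)$.

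For $f\in\mathbb R^V$, let $Y_t$ be the indicator of $\{f>t\}$. Then $\mathrm{TV}(f)=\int\mathrm{cut}(Y_t)\,dt$. Replacing $f$ by a weighted median on each cluster has $\ell_1$ error exactly $\int\mathrm{err}(\mathcal S,Y_t)\,dt$. Using the cluster means $\bar f$ at most doubles this error:
$$\|f-\bar f\|_1\le2\int\mathrm{err}(\mathcal S,Y_t)\,dt\le2L(\mathcal S)\,\mathrm{TV}(f). \tag{5}$$
In particular, $D_K\le2L_K$.

Let $S_1,\dots,S_{K+1}$ attain $\rho_{K+1}$. The functions $f=\sum_ic_i\mathbf 1_{S_i}$ with $\|f\|_1=1$ form a $K$-sphere, and each has $\mathrm{TV}(f)\le\sum_i|c_i|\delta(S_i)\le\rho_{K+1}$. By the Borsuk–Ulam theorem, any continuous encoder has $\mathcal E(f)=\mathcal E(-f)$ for one such $f$. One of $\pm f$ is then decoded with error at least $1$. Thus $D_K\ge1/\rho_{K+1}$. ∎

### B. Proof of Lemma 3

**Step 1: one descent.** Let $W$ be connected and $t>0$. Call a nonempty $T\subseteq W$ *sparse* if $\delta_W(T)\le t\mu(T)$. Given a sparse set $S_0$ of mass at most $\mu(W)/2$, we find a partition $W=X\cup B$ with these properties:

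1. $X$ and $B$ are nonempty and connected, $X$ is sparse, and $\mu(X)\le\mu(B)$.
2. $w(S,B)\le\delta_X(S)+t\mu(S)$ for all $S\subseteq X$.
3. Every nonempty $S\subseteq X$ with $\delta_X(S)\le t\mu(S)$ is adjacent to $B$.

Some component of $S_0$ is sparse, so we may assume that $S_0$ is connected. If a component $B$ of $W\setminus S_0$ has mass at least $\mu(W)/2$, put $X=W\setminus B$. Otherwise, the components of $W\setminus S_0$ have total boundary $\delta_W(S_0)\le t\mu(W\setminus S_0)$, so one of them is sparse. Call it $X$, and put $B=W\setminus X$. In both cases $X$ is sparse, $B$ is connected, and $\mu(X)\le\mu(B)$.

Suppose some sparse $T\subseteq X$ misses a vertex $v\in X$ adjacent to $B$. Replace $B$ by the component of $W\setminus T$ containing it, and replace $X$ by the complement. The new $X$ contains $T$ and omits $v$. Every edge leaving it also leaves $T$, so it is sparse. Repeat this until the following holds:

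(∗) Every sparse subset of $X$ contains all vertices of $X$ adjacent to $B$.

There are at most $n$ rounds. A violating set is found by minimum cuts: for each such $v$ and each $u\in X\setminus\{v\}$, minimize $\delta_W(T)-t\mu(T)$ subject to $u\in T\subseteq X\setminus\{v\}$.

Every component of $X$ is adjacent to $B$, and some component is sparse. By (∗), $X$ is connected, which gives property 1. A set violating property 3 would be sparse and have no vertex adjacent to $B$, contradicting (∗).

For property 2, we may assume that $S$ is adjacent to $B$. By (∗), $X\setminus S$ is then empty or not sparse, so
$$w(X\setminus S,B)+\delta_X(S)\ge t\mu(X\setminus S).$$
Subtracting this from $w(X,B)\le t\mu(X)$ gives property 2.

**Step 2: the descent ends.** Let $X_0$ be a component of $U$, and put $t_j=3^{r-1-j}\gamma\alpha$. For $j=1,\dots,r-1$, call $\mathrm{Cut}(X_{j-1},\gamma\alpha)$. If it certifies $h(X_{j-1})\ge\alpha$, stop. Otherwise apply Step 1 with $t=t_j\ge\gamma\alpha$ to obtain $X_{j-1}=X_j\cup B_j$.

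Suppose $X_l$ has been constructed, with $l\ge1$, and let $S$ be either $X_l$ or $B_l$. We claim that
$$\delta_{X_j}(S)\le t_j\mu(S)\qquad(0\le j<l). \tag{6}$$
For $j=l-1$, property 1 gives $\delta_{X_{l-1}}(S)=w(X_l,B_l)\le t_l\mu(X_l)\le t_{l-1}\mu(S)$. If (6) holds for some $j\ge1$, then property 2 gives
$$\delta_{X_{j-1}}(S)=\delta_{X_j}(S)+w(S,B_j)\le2\delta_{X_j}(S)+t_j\mu(S)\le t_{j-1}\mu(S).$$
This proves (6).

By (6) and property 3, both $X_l$ and $B_l$ are adjacent to $B_j$ for all $1\le j<l$. They are also adjacent to each other. If $X_{r-1}$ were constructed, then $B_1,\dots,B_{r-1},X_{r-1}$ would be $r$ disjoint, connected, pairwise adjacent sets. This is impossible.

So the process stops at a set $X$ with $h(X)\ge\alpha$. By (6) with $j=0$, we have $\delta_U(X)\le\Lambda\alpha\mu(X)$; if $X=X_0$, the left side is zero.

**Step 3: peeling.** Remove $X$ from $U$ and repeat. Charge each edge between two output sets to the set removed first. The total charge is at most $\Lambda\alpha\mu(U)$. ∎

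### C. Proof of Lemma 4

For a cluster $P$, let $X_P$ be the set from which it was created, so that $h(X_P)\ge\alpha$. Let $u_P$ be the sum of the values $\delta_P(S)$ over all detachments from $P$ so far, each evaluated when it occurred. Define the credit
$$c(P)=2a\mu(X_P)-8\Lambda u_P\quad\text{if }R_P\ne\emptyset,\qquad c(P)=0\quad\text{otherwise}.$$

We claim that always
$$c(P)\le2a\mu(R_P). \tag{7}$$
Drop the subscripts and assume $R\ne\emptyset$. Since $a=\Lambda\alpha$, we must show $\alpha\mu(X\setminus R)\le4u$.

Each edge between $R$ and $X\setminus R$ was counted in $u$ when its end in $X\setminus R$ left the kernel. Hence $u\ge\delta_X(R)$ at all times. If $\mu(R)\ge\mu(X)/2$, this gives $u\ge\alpha\mu(X\setminus R)$.

Otherwise, consider the first moment when the kernel's mass fell below $\mu(X)/2$. A surviving kernel loses at most half its mass in one step, so its mass was then at least $\mu(X)/4$. From that moment on, $u\ge\alpha\mu(X)/4$. This proves (7).

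A detachment therefore lowers the credit of $P$ by at most $8\Lambda\delta_P(S)$ if the kernel is kept. If the kernel is discarded, the loss is at most $2a\mu(R_P)\le4a\mu(S)$. A cluster that becomes empty has credit zero, so deleting it changes nothing.

Let $\Phi$ be the total credit minus the total weight between clusters. Initially $\Phi\ge a\mu(U)$ by Lemma 3, and always $\Phi\le2a\mu(U)$ by (7).

A split never discards a kernel, and it has $\delta_P(S)\le\theta\mu(S)$. It creates credit $2a\mu(S)$ and adds cut weight at most $\delta_P(S)+a\mu(S)$. So $\Phi$ rises by at least
$$a\mu(S)-(8\Lambda+1)\delta_P(S)\ge(a-9\Lambda\theta)\mu(S)=a\mu(S)/2 .$$

A transfer lowers the cut weight by $w(S,Q)-\delta_P(S)$ and leaves $c(Q)$ unchanged. So $\Phi$ rises by at least
$$w(S,Q)-(8\Lambda+1)\delta_P(S)-4a\mu(S)>a\mu(S).$$

In both moves $S$ is nonempty, which gives the bound on the number of moves. At termination, $\mathrm{Cut}$ certifies $h(P)\ge\theta/\gamma=\varphi$ for every cluster. No transfer applies, and $9\Lambda\le C$ and $5a=C\varphi$, so (2) holds. ∎

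### D. Proof of Theorem 2(b)

Run $\mathrm{Stabilize}(V,\varphi)$ with $\varphi=\varepsilon/(8CdA)$. Order the clusters $P_1,\dots,P_N$ by their masses $m_1\ge\dots\ge m_N$. By Lemma 1, this partition has leakage at most $16CdA/\varepsilon$.

Let $K'=\lfloor(1+\varepsilon)K\rfloor$. If $N\le K'$, return the partition. Otherwise keep the first $K'$ clusters, and repeatedly merge one of the others into an adjacent kept cluster. This preserves connectivity and adds at most $\tau=\sum_{i>K'}m_i$ to any error. It remains to prove $\tau\le8\Delta$.

Put $m_*=m_{K'+1}$, $b_i=\min\{1,m_*/m_i\}$, and $Z=\sum_ib_im_i$. Then $Z=K'm_*+\tau>(1+\varepsilon)Km_*$.

Consider the functions $f=\sum_ic_i\mathbf 1_{P_i}$ with $|c_i|\le b_i$ that have mean zero on every cluster of $\mathcal S^*$. They form a nonempty polytope, cut out of a box by at most $K$ equations. Choose a vertex $f$. Then $|c_i|=b_i$ for all but at most $K$ indices, and so
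$$\|f\|_1\ge Z-Km_*\ge\max\{\tau,\ \varepsilon Z/2\}.$$

Let $n_j$ count the neighbors $P_i$ of $P_j$ with $i<j$. For such a pair $b_i\le b_j$, so (3) gives
$$\mathrm{TV}(f)\le2C\varphi\sum_jn_jb_jm_j.$$
The sequence $b_jm_j=\min\{m_j,m_*\}$ is nonincreasing. Also $\sum_{j\le s}n_j\le ds/2$ for every $s$, because the first $s$ clusters contract to a minor of $G$. Summation by parts yields
$$\mathrm{TV}(f)\le C\varphi dZ\le\|f\|_1/(4A).$$

Apply the first inequality of (5) to $\mathcal S^*$. The cluster means vanish and $|f|\le1$, so
$$\|f\|_1\le2A\,\mathrm{TV}(f)+4\Delta\le\|f\|_1/2+4\Delta.$$
Hence $\tau\le\|f\|_1\le8\Delta$. ∎

### E. Proof of Theorem 3

Scale the weights so that $\rho_{K+1}=2$. Then there are at most $K$ disjoint nonempty sets with $\delta(X)\le\mu(X)$. Let $\ell=\log(8K)$.

**Step 1: cores.** We show that every nonempty $S$ with $\delta(S)\le\mu(S)/4$ contains a nonempty *core* $X$, meaning that
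$$\delta(X)\le\mu(X),\qquad h(X)\ge\frac1{4\ell},\qquad w(T,V\setminus X)\le\delta_X(T)+\mu(T)\ \text{ for all }T\subseteq X. \tag{8}$$
Define the nonincreasing function
$$\psi(x)=\min\Big\{1,\ \frac12+\frac1{2\ell}\log\frac{\mu(S)}x\Big\}.$$
Choose a family of disjoint nonempty subsets of $S$ maximizing the sum of $g(X)=\psi(\mu(X))\mu(X)-\delta(X)$. The maximum is at least $g(S)\ge\mu(S)/4$. Every member has $g(X)\ge0$, and hence $\delta(X)\le\mu(X)$. So there are at most $K$ members, and one of them satisfies $\mu(X)\ge g(X)\ge\mu(S)/(4K)$.

For nonempty $T\subset X$ with $\mu(T)\le\mu(X)/2$, we have
$$\psi(\mu(T))\ge\psi(\mu(X)/2)=\psi(\mu(X))+1/(2\ell).$$
Splitting $X$ into $T$ and $X\setminus T$ cannot improve the family, so $2\delta_X(T)\ge\mu(T)/(2\ell)$.

For arbitrary $T\subseteq X$, replacing $X$ by $X\setminus T$ lowers the first term of $g$ by at most $\mu(T)$. It lowers the boundary by $w(T,V\setminus X)-\delta_X(T)$. This cannot improve the family either, which proves (8).

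Remove disjoint cores $X_1,\dots,X_m$ until every nonempty subset $T$ of the remainder $R$ has $\delta(T)>\mu(T)/4$. All boundaries are measured in $G$. We have $1\le m\le K$.

**Step 2: a fractional assignment.** By the max-flow min-cut theorem, every $v\in R$ can simultaneously send $\mu(v)$ units of flow to the cores, within capacities $4w$. Decompose the flow into paths, each stopping at its first core vertex. Let $x_{vi}$ be the fraction of the flow from $v$ that ends in $X_i$.

Fix a ground truth $Y$. Let $y_i$ be a heaviest label in $X_i$, and let $T_i$ be the set of vertices of $X_i$ with other labels. By (8) and the first argument in Supplement A,
$$\sum_i\mu(T_i)\le8\ell\,\mathrm{cut}(Y),\qquad\sum_iw(T_i,V\setminus X_i)\le(1+8\ell)\,\mathrm{cut}(Y).$$
If $Y(v)\ne y_i$, then every path from $v$ to $X_i$ either uses a cut edge or ends in $T_i$. Writing $[\cdot]$ for an indicator, we obtain
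$$F:=\sum_{v\in R}\mu(v)\sum_ix_{vi}[Y(v)\ne y_i]\le\big(4+4(1+8\ell)\big)\mathrm{cut}(Y)\le40\ell\,\mathrm{cut}(Y).$$

**Step 3: rounding.** The construction in this step does not depend on $Y$. Independently for $v\in R$, choose $\sigma(v)=j$ with probability $x_{vj}$, and put
$$M_v=\mu(v)\sum_ix_{vi}(e_i-e_{\sigma(v)})(e_i-e_{\sigma(v)})^{\top},\qquad\bar M=\sum_{v\in R}\mathbb EM_v .$$
Here $e_1,\dots,e_m$ is the standard basis of $\mathbb R^m$. Every possible value of $M_v$ has its range inside that of $\bar M$.

On that range, the matrices $\bar M^{-1/2}M_v\bar M^{-1/2}$ have total expected trace at most $K$. So at most $\varepsilon K$ of them have expected trace above $1/\varepsilon$. Make the corresponding vertices singletons, and call the set of other vertices $R'$. By the theorem quoted in Section 2, some outcome $\sigma$ satisfies
$$\sum_{v\in R'}M_v\preceq(4/\varepsilon)\bar M .$$
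Add each $v\in R'$ to $X_{\sigma(v)}$. This gives at most $(1+\varepsilon)K$ clusters.

Evaluate the matrix inequality on the indicator vector of $\{i:y_i=y\}$, and sum over all labels $y$. This gives
$$\sum_{v\in R'}\mu(v)\sum_ix_{vi}[y_i\ne y_{\sigma(v)}]\le\frac4\varepsilon\sum_{v\in R}\mu(v)\sum_{i,j}x_{vi}x_{vj}[y_i\ne y_j]\le\frac{8F}\varepsilon ,$$
where the last step uses $[y_i\ne y_j]\le[Y(v)\ne y_i]+[Y(v)\ne y_j]$.

Label the cluster containing $X_i$ by $y_i$, and label the singletons correctly. By the triangle inequality, the error is at most
$$\sum_i\mu(T_i)+F+8F/\varepsilon\le(368\ell/\varepsilon)\,\mathrm{cut}(Y).$$
Since $\rho_{K+1}=2$, this is the first bound of the theorem. The second follows from (1). ∎

### F. Proof of Proposition 1(c)

Take the cube $\{0,1\}^q$ with unit weights and masses. Let $q$ be large and $K=\lfloor2^{q/4}\rfloor$.

**Partitions.** Suppose there are at most $K^2$ clusters. Let $x$ be a uniform vertex and $Z$ its cluster. Then
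$$\sum_iH(x_i\mid Z)\ge q-H(Z)\ge q/2.$$
So some coordinate has $H(x_i\mid Z)\ge1/2$. By Fano's inequality, any guess of $x_i$ from $Z$ errs with probability at least $1/10$. The ground truth $Y(x)=x_i$ has cut weight $2^{q-1}$, so the leakage is at least $1/5$.

**A code.** We apply the low-degree method of [24] to slices of the signal. Let $m$ be the $2^{q-1}$-th smallest value of $f$. Put $\tau=\mathrm{TV}(f)/(q2^q)$ and $N=q\lceil2^{q/20}\rceil$. If $\tau=0$, then $f=m$, so assume $\tau>0$.

The cube satisfies $\delta(S)\ge|S|(q-\log|S|)$ [23]. Integrating over level sets gives $\|f-m\|_1\le\mathrm{TV}(f)$. Hence at most $2^{19q/20}$ vertices have $|f-m|>N\tau$. A second use of the inequality shows that clipping $f$ to $[m-N\tau,m+N\tau]$ costs at most $20\,\mathrm{TV}(f)/q$ in $\ell_1$.

The clipped function is
$$m-N\tau+\tau\sum_{s=-N}^{N-1}g_s,\qquad g_s=\min\{1,\max\{0,(f-m)/\tau-s\}\},$$
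and $\tau\sum_s\mathrm{TV}(g_s)\le\mathrm{TV}(f)$.

Let $\Pi$ be the projection onto Fourier degree at most $q/50$. Encode $m$, $\tau$, and the coefficients of each $\tau\Pi g_s$, taking the latter to be zero when $\tau=0$. This encoder is continuous. It uses at most $2+2N\cdot2^{0.15q}\le K$ numbers.

The Laplacian of the cube has eigenvalue $2k$ in degree $k$, and $0\le g_s\le1$. Therefore $\|g_s-\Pi g_s\|_2^2\le25\,\mathrm{TV}(g_s)/q$.

Decode each $g_s$ as $[\Pi g_s>1/2]$. At a vertex where $g_s\in\{0,1\}$, the error is at most $4(g_s-\Pi g_s)^2$. At each vertex, at most one $g_s$ lies outside $\{0,1\}$. The total error is thus at most
$$\frac{20}q\mathrm{TV}(f)+\tau2^q+\frac{100}q\mathrm{TV}(f)=\frac{121}q\mathrm{TV}(f).$$
So $D_K\le121/q$, and every partition into at most $K^2$ clusters has leakage at least $(q/605)D_K=\Omega(\log K)\,D_K$. ∎
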